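# Multi-Type Random Utility Models Are Identifiable under Every Analytic Noise Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which noise laws allow rankings of a fixed menu to determine the latent types in the generalized random utility model of Azari Soufiani, Diao, Lai and Parkes (2013). Suppose that alternatives have $L$ characteristics and that the difference of two taste shocks has a real-analytic cdf. We prove that almost every menu of $4L-2$ alternatives identifies every finite distribution of types. The number of types is unbounded, and the types need not be generic. When the characteristic function of the noise decays exponentially, as for normal, Gumbel, logistic and Student shocks, the noise law need not be known. In contrast, with $L\ge2$ and bounded agent characteristics, exponential noise is not identifiable on any menu, which refutes a claim of that paper. Gamma noise, left open there, is identifiable exactly when its shape is not an integer.

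## 1 Introduction

A generalized random utility model (GRUM) explains an agent's ranking of alternatives through intrinsic utilities, an interaction between agent and alternative characteristics, and independent taste shocks. Azari Soufiani et al. [4] let the interaction depend on a latent type. The number of types and their tastes can be interpreted only if the rankings determine them.

Two features make this difficult. First, all agents face the same menu. With one agent characteristic, the data are finitely many curves, from which one must recover arbitrarily many points of a multidimensional taste space. Second, the noise law is usually chosen for convenience, and one wants to know whether the types are an artifact of that choice.

Identifiability is asserted in [4] for a class of "nice" distributions that includes the normal and the exponential, and it is conjectured for gamma distributions. The argument recovers the types' slopes one pair of alternatives at a time, up to a permutation. It does not show that different pairs give the same permutation. We show that this gap cannot be closed for exponential noise, and we close it, on generic menus, for a far larger class of laws.

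### 1.1 Our Contributions

Theorem 1 gives a criterion for an arbitrary noise law. On a generic menu of at least $4L-2$ alternatives, identifiability can fail only if the cdf of noise differences is nonsmooth, or has the Taylor series of a finite sum $\sum r_ie^{q_i}$, at some difference of intrinsic utilities. Here the $r_i$ are rational functions and the $q_i$ are polynomials. No cdf that is analytic on $\mathbb R$ has this form, so every such law is identifiable. In particular, one fixed menu identifies Plackett–Luce mixtures with bilinear features and any number of types.

Theorem 2 removes the assumption that the noise law is known. The number of types, their shares and tastes, the intrinsic utilities and the law of noise differences are jointly identified up to the scale of utility.

Theorem 3 shows that exponential, Erlang, Laplace and uniform noise fail on every menu when $L\ge 2$ and agent characteristics are bounded. Together with Theorem 1, this settles the gamma conjecture.

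### 1.2 Related work

Without characteristics, identifying all mixtures of $S$ Plackett–Luce models, or of $S$ random utility models with symmetric noise, requires at least $2S$ alternatives [20, 21]. Generic identifiability is studied in [18, 20, 21]. Zhao, Liu and Xia [19] add features and reduce the problem to the featureless one, which gives identifiability for two Plackett–Luce types. In these results the menu limits the number of types.

Fox et al. [8] and Allen and Rehbeck [1] identify distributions of random coefficients by varying the characteristics of the alternatives, which are fixed here. Li, Zhang and Bing [13] treat mixtures of logistic regressions, which correspond to a single pair of alternatives. Auder, Gassiat and Loum [2] recover an unknown link in binary regression mixtures when the regression vectors are linearly independent, so there are no more types than covariates. Location mixtures of an unknown symmetric law are identified in [5, 11] for two or three components.

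Our proofs borrow several ideas. Derivations are used in the manner of Ax [3], together with Abel's elimination method for functional equations (see [14]). Separating terms by their complex singularities is familiar from neural network identifiability [17]. We also use theorems of Ramis and Halphen on linear differential equations [12, 15]. The counterexample is a switching component of discrete tomography [10].

## 2 Model

There are $M$ alternatives. Alternative $m$ has an intrinsic utility $\delta_m$ and an observed column $z_m\in\mathbb R^L$ of characteristics. Write $Z=(z_1,\dots,z_M)$ and call $(\delta,Z)$ the *menu*. An agent has an observed row $x\in\mathcal X\subset\mathbb R^K$ of characteristics and has type $s$ with probability $\gamma_s>0$. She ranks the alternatives by

$$u_m=\delta_m+xW^sz_m+\epsilon_m. \tag{1}$$

The $W^s$ are distinct $K\times L$ matrices. The shocks are i.i.d. with an atomless law $F$. Shocks, type and characteristics are independent. The *type distribution* $\mu$ puts mass $\gamma_s$ on $W^s$. Its support is finite, of unknown size.

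Let $G$ be the cdf of $\epsilon_1-\epsilon_2$, so that $G(-y)=1-G(y)$. For disjoint pairs $(i_k,j_k)$, $k\in B$, we have

$$\Pr(u_{i_k}>u_{j_k}\text{ for all }k\in B\mid x)=\sum_s\gamma_s\prod_{k\in B}G\big(\delta_{i_k}-\delta_{j_k}+xW^s(z_{i_k}-z_{j_k})\big). \tag{2}$$

Our positive results use only these probabilities, with $|B|\le L$. They therefore apply to partial orders as well as full rankings.

For known $F$, the model is **identifiable at $(\delta,Z)$** if the following holds for all $\mu,\mu',\delta'$. Whenever $(\delta,\mu)$ and $(\delta',\mu')$ give the same distribution of rankings for every $x\in\mathcal X$, we have $\mu'=\mu$ and $\delta'=\delta$ up to a common shift. Unless stated otherwise, $\mathcal X$ is convex, has nonempty interior and contains $0$. It may be arbitrarily small.

## 3 Identifiability and Non-identifiability

In this section we state the results. All proofs are in the appendix.

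### 3.1 Identifiability with Known Noise

**Definition 1.** *Let $\mathcal E$ be the class of finite sums $\sum_i r_i(y)e^{q_i(y)}$ with $r_i\in\mathbb C(y)$ and $q_i\in\mathbb C[y]$. A point $d\in\mathbb R$ is **informative** if $G$ is $C^\infty$ near $d$ and its Taylor series at $d$ is not that of a function in $\mathcal E$.*

**Theorem 1.** *Let $M\ge4L-2$. For every atomless $F$ there is a Lebesgue null set of menus outside which the following holds. If all differences $\delta_i-\delta_j$, $i\ne j$, are informative, then the model is identifiable at $(\delta,Z)$.*

**Corollary 1.** *If $G$ is real-analytic on $\mathbb R$ and $M\ge 4L-2$, the model is identifiable at almost every menu. Here $\mathcal X$ may be any set with nonempty interior.*

**Remark 1.** The null set does not depend on the types or on their number. It cannot be dropped. If $M=2$ and $\delta_1=\delta_2$, every equal mixture of $W$ and $-W$ gives probability $1/2$.

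To see the idea, take $K=1$ and $L=2$. Two disjoint pairs reduce the problem to an identity

$$\sum_{a,b}c(a,b)\,G(d_1+at)\,G(d_2+bt)=0,$$

where $c$ is the difference of two type distributions. If the factors had separate variables, we could vary them one at a time. They share the variable $t$, and for $G(y)=e^y$ the product reveals only $a+b$.

We use the genericity of $Z$ to build a valuation in which one slope is infinitely larger than the others. If $G$ solves no linear differential equation over $\mathbb C(y)$, reduction modulo this valuation isolates the dominant factor. Otherwise, a differential Galois automorphism moves that factor and fixes the rest. The second argument breaks down only for functions in $\mathcal E$.

It was also expected in [4] that finitely many agents would do in place of a continuum. Sontag's dimension count [16] now confirms this.

**Corollary 2.** *Let $G$ be analytic, let the menu lie outside the null set of Corollary 1, and let $\mu$ have at most $S$ types. If $N\ge M+S(KL+1)-1$, then for almost every $(x_1,\dots,x_N)$ the ranking distributions at these points determine $\mu$, and $\delta$ up to a shift, among models with at most $S$ types.*

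### 3.2 Identifiability with Unknown Noise

**Theorem 2.** *Suppose that the characteristic function of $F$ satisfies $|\varphi(\xi)|\le Ce^{-c|\xi|}$ for some $c>0$, and that $M\ge\max(3,4L-2)$. For almost every $(\delta,Z)$, the following holds for every $\mu$ other than the point mass at $0$.*

*Let $(F',\delta',\mu')$ be any model, with any atomless $F'$, that gives the same ranking distributions for all $x\in\mathbb R^K$. Then, after its utilities are multiplied by a positive constant,*

$$G'=G,\qquad \mu'=\mu,\qquad \delta'=\delta\ \text{ up to a shift}.$$

*If $G'$ is analytic on $\mathbb R$, agreement on any nonempty open set of $x$ suffices.*

**Remark 2.** The hypothesis holds for normal, Gumbel, logistic and Student noise, and for the convolution of any of these with an arbitrary law. The theorem recovers $G$, or equivalently $|\varphi|$. This determines $F$ among symmetric laws when $\varphi$ has no zeros.

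### 3.3 Non-identifiability and Gamma Noise

Call a density *piecewise exponential* if finitely many knots divide $\mathbb R$ into intervals on each of which it is a finite sum of terms $ay^ne^{\lambda y}$, with $\lambda$ real and $n\ge0$ an integer.

**Theorem 3.** *Let $F$ have a piecewise exponential density, let $L\ge2$, and let $\mathcal X$ be bounded. For every $M$ and every menu, there are two type distributions with disjoint supports that give the same ranking distribution at every $x\in\mathcal X$.*

Thus Theorem 2 of [4] is false for exponential noise. For gamma noise we obtain a dichotomy.

**Corollary 3.** *Let $L\ge2$, $M\ge4L-2$, and let $\mathcal X$ be bounded. With gamma noise of shape $\alpha>0$, the model is identifiable at almost every menu if $\alpha$ is not an integer, and at no menu if $\alpha$ is an integer.*

## 4 Conclusions

The number of alternatives needed to identify latent types can be bounded in terms of the dimension of tastes alone. This holds for every analytic noise law, and for a broad class of laws the researcher need not know the noise.

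Several questions remain. We do not know whether $4L-2$ is optimal, and our null set of menus is not explicit. Some non-analytic laws are covered by neither Theorem 1 nor Theorem 3. We also leave open the recovery of an asymmetric $F$ beyond $G$, and rates of estimation.

# Appendix: Proofs

## A.1 On Linear Independence of Products

Put $J=2L-1$. For $1\le k\le J$ let

$$d_k=\delta_{2k-1}-\delta_{2k},\qquad \ell_k=z_{2k-1}-z_{2k},\qquad g_k(t)=\sum_{n\ge0}G^{(n)}(d_k)\frac{t^n}{n!}.$$

We consider only menus for which every $d_k$ lies in the open set where $G$ is smooth. The $g_k$ are formal power series. Let $\Bbbk_0$ be the countable field generated by all $d_k$ and $G^{(n)}(d_k)$, and let $\Bbbk$ be its algebraic closure in $\mathbb C$.

**Lemma 1.** *Almost every such menu has the following properties.*

*(a) There are derivations $\partial_1,\dots,\partial_J$ of $\mathbb C$ with $\partial_jd_k=\mathbf 1_{j=k}$ and $\partial_j\big(G^{(n)}(d_k)\big)=\mathbf 1_{j=k}\,G^{(n+1)}(d_k)$.*

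*(b) The entries of $\ell_1,\dots,\ell_J$ are algebraically independent over $\Bbbk$.*

*Proof.* A polynomial over $\mathbb Q$ in the quantities $d_k$ and $G^{(n)}(d_k)$ defines a smooth function $P$ of $(d_1,\dots,d_J)$. The set $\{P=0,\nabla P\ne0\}$ is a hypersurface, and there are countably many $P$. Outside the union of these sets, the ideal of relations among the generators of $\Bbbk_0$ is closed under the formal partial derivatives. These therefore define derivations of $\Bbbk_0$. In characteristic zero, derivations extend to any larger field. This proves (a).

For fixed $\delta$, (b) excludes countably many algebraic hypersurfaces of $Z$. The excluded set of menus is Borel, so Fubini's theorem applies. $\square$

Fix a menu satisfying Lemma 1 with every $d_k$ informative. The goal of this section is the following.

**Proposition 1.** *Let $c$ be a finitely supported real function on row vectors $w\in\mathbb R^L$. Suppose that, for all $B\subset\{1,\dots,J\}$ with $|B|\le L$,*

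$$\sum_wc(w)\prod_{k\in B}g_k(w\ell_k\,t)=0. \tag{3}$$

*Then $c=0$.*

A series is *holonomic* if it satisfies a nonzero homogeneous linear differential equation over $\mathbb C(t)$. Renumber the pairs so that the non-holonomic $g_k$ come first. Let the $\partial_j$ act on $\mathbb C((t))$ coefficientwise. They preserve $\mathbb C(t)$.

### A.1.1 Two Consequences of Genericity

**Lemma 2.** *If $g=g_k$ is not holonomic, then $1$ and the series $g^{(n)}(bt)$, for $b\in\mathbb C^\times$ and $n\ge0$, are linearly independent over $\mathbb C(t)$.*

*Proof.* Write $\partial=\partial_k$. By Lemma 1(a), $\partial\big(g^{(n)}(bt)\big)=(1+t\,\partial b)\,g^{(n+1)}(bt)$. So the derivation $D_a=a\partial-(1+t\,\partial a)\frac{d}{dt}$ satisfies

$$D_a\,g^{(n)}(bt)=\big[a-b+t(a\,\partial b-b\,\partial a)\big]\,g^{(n+1)}(bt).$$

The bracket is the zero polynomial exactly when $b=a$.

Take a nontrivial relation involving as few slopes $b$ as possible. Suppose that it involves at least two, one of them $a$. Divide by the coefficient of one term with slope $a$ and apply $D_a$. The number of terms with slope $a$ decreases, and no new slope appears. Every other slope survives, because its term of highest order produces a nonzero term of the next order. Repeating this removes $a$, contrary to minimality.

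So only one slope occurs. The relation is then a linear differential equation for $g$, possibly inhomogeneous, and $g$ is holonomic. $\square$

Let $C_0=\{a\in\Bbbk:\partial_ja=0\text{ for all }j\}$. This field is algebraically closed and contains no $d_k$.

**Lemma 3.** *Let $g_k$ be holonomic, and let $\mathcal L_k$ be its monic annihilator of least order, written in the variable $y=d_k+t$. Then $\mathcal L_k$ has coefficients in $C_0(y)$. In particular, $\mathcal L_k$ is nonsingular at $t=0$ and $g_k$ converges.*

*Proof.* An annihilator of given order and degree is a solution of a linear system over $\Bbbk_0$. So the coefficients of $\mathcal L_k$ lie in $\Bbbk_0(y)$.

The derivation $E_j=\partial_j-\mathbf 1_{j=k}\frac d{dt}$ commutes with $\frac d{dt}$ and kills both $g_k$ and $y$. Applying it to $\mathcal L_kg_k=0$ gives an equation of lower order. Hence $E_j$ kills each coefficient $P(y)/Q(y)$ of $\mathcal L_k$. Take $P,Q$ coprime and $Q$ monic. Then $Q$ divides $E_jQ$, which has smaller degree, so $E_jQ=E_jP=0$. Thus $P,Q\in C_0[y]$, and $Q(d_k)\neq0$. $\square$

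### A.1.2 A Valuation

Suppose that $c\ne0$ satisfies (3), and let $A$ be its support. Let $\mathbb F$ be the field generated over $\Bbbk$ by the entries of the $\ell_k$, the coordinates of the points of $A$, and the values of $c$.

By Lemma 1(b), the substitution $\ell_k\mapsto\zeta^k\ell_k$ defines a $\Bbbk$-algebra homomorphism $\Bbbk[\ell_1,\dots,\ell_J]\to\mathbb C[\zeta]$. It is injective, as one sees by setting $\zeta=1$. The field of Puiseux series in $\zeta$ is algebraically closed and uncountable, so the homomorphism extends to an embedding of $\mathbb F$. Since $\mathbb F$ is finitely generated over $\Bbbk$, writing $\zeta=\tau^r$ for a suitable integer $r\ge1$ gives

$$\iota:\mathbb F\hookrightarrow\mathbb C((\tau)),\qquad \iota|_\Bbbk=\mathrm{id},\qquad \iota(\ell_k)=\tau^{rk}\ell_k. \tag{4}$$

Let $\operatorname{ord}a$ be the order of $\iota(a)$ in $\tau$, with $\operatorname{ord}0=\infty$. It vanishes on $\Bbbk^\times$.

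**Lemma 4 (separation).** *Let $\mathcal B\subset\mathbb F\cap\mathbb R$ be finite, and let $\beta_0\in\mathcal B$ be nonzero and of least order. For $\beta\in\mathcal B$, let $h_\beta$ be a polynomial over $\mathbb F$ in series $g_j(bt)$ with $j>k$, $b\in\mathbb F\cap\mathbb R$ and $\operatorname{ord}b>\operatorname{ord}\beta_0$. If*

$$\sum_{\beta\in\mathcal B}g_k(\beta t)\,h_\beta(t)=0, \tag{5}$$

*then $h_{\beta_0}=0$.*

The next two subsections prove this lemma.

### A.1.3 The Non-holonomic Case

Suppose that $g=g_k$ is not holonomic. Apply $\iota$ to the coefficients of (5) and replace $t$ by $t/\iota(\beta_0)$. Now every $\beta$ lies in $\mathbb C[[\tau]]$, and every slope inside an $h_\beta$ lies in $\tau\mathbb C[[\tau]]$.

Let $\mathcal T=\mathbb C[t][[\tau]]$. If $b\in\tau\mathbb C[[\tau]]$, the coefficient of $t^n$ in $g_j(bt)$ is divisible by $\tau^n$, so $g_j(bt)\in\mathcal T$. Hence every $h_\beta$ lies in $\mathcal T[1/\tau]$. So does the sum $H$ of those terms of (5) with $\beta\in\tau\mathbb C[[\tau]]$.

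Group the remaining $\beta$ by their constant term $b\in\mathbb C^\times$. For a group $\beta^{(0)},\dots,\beta^{(p)}$, let $f_{b,n}$ be the divided difference of $\beta\mapsto g(\beta t)$ at $\beta^{(0)},\dots,\beta^{(n)}$. Divided differences of a power are complete symmetric polynomials in the nodes. Therefore

$$f_{b,n}\in\mathbb C[[t,\tau]],\qquad f_{b,n}\equiv \frac{t^n}{n!}\,g^{(n)}(bt)\pmod\tau .$$

Newton's formula expresses the $g(\beta^{(i)}t)$ in terms of the $f_{b,n}$ by an invertible triangular matrix over $\mathbb C((\tau))$. So (5) becomes

$$H+\sum_{b,n}H_{b,n}f_{b,n}=0,\qquad H_{b,n}\in\mathcal T[1/\tau],$$

and the $H_{b,n}$ of a group all vanish only if its $h_\beta$ all do.

If some $H_{b,n}$ is nonzero, multiply by a power of $\tau$ so that $H$ and all $H_{b,n}$ lie in $\mathcal T$ and not all are divisible by $\tau$. Reduction modulo $\tau$ gives a nontrivial relation over $\mathbb C[t]$ among $1$ and the $g^{(n)}(bt)$. This contradicts Lemma 2. Hence $h_{\beta_0}=0$. $\square$

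### A.1.4 The Holonomic Case

We use the following standard facts about a linear differential system over $\mathbb C(t)$, with solution space $V$ and differential Galois group $\Gamma\subset GL(V)$. For (F1)–(F3) see [15, Chapters 1, 3, 7 and 8]. For (F4) see [12, §15.5].

**(F1)** $\Gamma$ is an algebraic group. It acts on the differential field generated by the solutions, with fixed field $\mathbb C(t)$. After continuation along a path towards any point of the Riemann sphere, $\Gamma$ contains the local Galois group there. This subgroup fixes exactly the elements that are meromorphic at that point.

**(F2)** At infinity, $V=\bigoplus_qV^q$. The *exponential parts* $q$ are finite linear combinations of positive rational powers of $t$. If the system is defined over an algebraically closed subfield of $\mathbb C$, so are the $q$. A monic operator has $\deg q\le1$ for all $q$ exactly when its coefficients are bounded at infinity.

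**(F3)** (Ramis.) The local Galois group at infinity is generated, as an algebraic group, by:

- the exponential torus, which multiplies each $V^q$ by $h(q)$, where $h$ is any character of the additive group generated by the $q$;
- the formal monodromy, which maps $V^{q(t)}$ to $V^{q(e^{2\pi i}t)}$;
- the Stokes maps, which are unipotent.

The monodromy around infinity is conjugate to the product of the formal monodromy and the Stokes maps of one turn. All these objects are compatible with direct sums.

**(F4)** (Halphen.) Suppose that a monic operator has rational coefficients bounded at infinity, and that all its solutions are meromorphic on $\mathbb C$. Then the solutions are sums of terms $r(t)e^{\lambda t}$ with $r$ rational.

Now let $g_k$ be holonomic. By our numbering, so is $g_j$ for every $j>k$. Suppose that $h_{\beta_0}\neq0$. Discard the $\beta$ with $h_\beta=0$. Among the remaining $\beta$ of least order, let $\beta_*$ have the largest absolute value.

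A *block* is a pair $(j,b)$ with $b\ne0$ such that $g_j(bt)$ occurs in (5). Let $V_{j,b}$ be the space of germs at $t=0$ of solutions of $\mathcal L_j$ after the substitution $y=d_j+bt$. Write $V_*=V_{k,\beta_*}$. Let $\Gamma$ be the Galois group of the direct sum of all blocks.

**Claim.** *An element of $\Gamma$ that acts trivially on all other blocks acts trivially on $V_*$.*

Such elements form a normal subgroup. By (5), this subgroup fixes $f=g_k(\beta_*t)$, and so it fixes the orbit $\Gamma f$ pointwise. The monic operator whose solution space is the span of $\Gamma f$ has $\Gamma$-invariant coefficients, namely quotients of Wronskians. They are rational by (F1). Since $\mathcal L_k$ has least order, the span is $V_*$. This proves the claim.

We now contradict the claim. Let $\Sigma_j$ be the set of points of $\mathbb C$ near which $\mathcal L_j$ has no basis of single-valued meromorphic solutions. By Lemma 3, it is a finite subset of $C_0$.

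**Case 1: $\Sigma_k\ne\emptyset$.** Let $y_0\in\Sigma_k$ be nearest to $d_k$, and put $t_0=(y_0-d_k)/\beta_*$. The local Galois group at $t_0$ acts nontrivially on $V_*$. By the claim, it acts nontrivially on another block $(j,b)$. So for some $y_1\in\Sigma_j$,

$$\frac b{\beta_*}=\frac{y_1-d_j}{y_0-d_k}\in\Bbbk^\times .$$

Thus $\operatorname{ord}b=\operatorname{ord}\beta_*$, which forces $j=k$. The choice of $\beta_*$ gives $|b|\le|\beta_*|$, and the choice of $y_0$ gives $|b|\ge|\beta_*|$. Hence $b=-\beta_*$, and $2d_k=y_0+y_1\in C_0$. This is a contradiction.

**Case 2: $\Sigma_k=\emptyset$.** All elements of $V_*$ are meromorphic on $\mathbb C$, so its monodromy is trivial.

We first show that the logarithm of some Stokes map has a nonzero component $V_*^q\to V_*^{q'}$ with $\deg(q'-q)>1$. Suppose not. Let $V^{[p]}$ be the sum of those $V_*^q$ for which the terms of $q$ of degree greater than $1$ add up to $p$. Then every Stokes map preserves every $V^{[p]}$. Since the monodromy is trivial, so does the formal monodromy. It follows that each $p$ that occurs is a polynomial.

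By (F3), $V^{[p]}$ is invariant under the local Galois group at infinity. The monic operator with solution space $e^{-p}V^{[p]}$ therefore has coefficients that are meromorphic at infinity as well as on $\mathbb C$. They are rational, and by (F2) they are bounded at infinity. By (F4), $V^{[p]}\subset\mathcal E$. Hence $V_*\subset\mathcal E$. Since $\mathcal E$ is invariant under affine substitutions, $d_k$ is not informative, a contradiction.

So there is such a component. Let $\chi=q'-q$ and $\rho=\deg\chi>1$. The logarithm of the Stokes map lies in the Lie algebra of $\Gamma$, and this algebra is stable under conjugation by the exponential torus. It therefore contains the weight-$\chi$ part $X$ of the logarithm, which maps each $V^q$ into $V^{q+\chi}$. The map $X$ is nilpotent, and $\exp X\in\Gamma$ acts nontrivially on $V_*$. By the claim, $X$ is nonzero on another block $(j,b)$. So $\chi$ is also a difference of exponential parts of that block.

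By Lemma 3 and (F2), $\chi$ is then the part of positive degree of $\omega(d_j+bt)$, where

$$\omega(y)=ay^\rho+\dots+\rho a\eta\,y^{\rho-1}+\cdots,\qquad a\in C_0^\times,\quad \eta\in C_0.$$

Both $\rho$ and $\rho-1$ are positive. The coefficients of $t^\rho$ and $t^{\rho-1}$ in $\chi$ are thus $ab^\rho$ and $\rho ab^{\rho-1}(d_j+\eta)$. The same formulas hold for the block $(k,\beta_*)$, with some $a_*,\eta_*\in C_0$.

Put $\lambda=b/\beta_*$. The first coefficient shows that a positive integer power of $\lambda$ lies in $C_0$, so $\lambda\in C_0$. The ratio of the two coefficients gives

$$d_j+\eta=\lambda(d_k+\eta_*).$$

Applying $\partial_k$ gives $\lambda=\mathbf 1_{j=k}$. Since $\lambda\neq0$, we get $(j,b)=(k,\beta_*)$, a contradiction. This completes the proof of Lemma 4. $\square$

### A.1.5 Proof of Proposition 1

The case $B=\emptyset$ of (3) shows that $A\ne\{0\}$. Let $\nu$ be the least order of a coordinate of a point of $A$, attained at the point $w_0$. Write $\iota(w_0)=\tau^\nu(u+O(\tau))$, where $u\in\mathbb C^L$ is nonzero.

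By Lemma 1(b), any $L$ of the $\ell_k$ are linearly independent. So $u\ell_k=0$ for at most $L-1$ indices. Since $J=2L-1$, we can choose $k_1<\dots<k_L$ with $u\ell_{k_i}\neq0$. By (4),

$$\operatorname{ord}(w_0\ell_{k_i})=\nu+rk_i,\qquad \operatorname{ord}(w\ell_k)\ge\nu+rk\quad\text{for all }w\in A\text{ and all }k. \tag{6}$$

Let $A_i=\{w\in A:w\ell_{k_j}=w_0\ell_{k_j}\text{ for all }j\le i\}$. We show by induction on $i$ that

$$\sum_{w\in A_i}c(w)\prod_{j>i}g_{k_j}(w\ell_{k_j}t)=0. \tag{7}$$

For $i=0$ this is (3). Given (7) for $i-1$, group its terms by $\beta=w\ell_{k_i}$. By (6), Lemma 4 applies with $k=k_i$ and $\beta_0=w_0\ell_{k_i}$. It yields (7) for $i$.

Finally $A_L=\{w_0\}$, so $c(w_0)=0$. This contradicts $w_0\in A$. $\square$

## A.2 On Identifiability

*Proof of Theorem 1.* Exclude the null set of Lemma 1. At $x=0$, equation (2) gives $G(\delta'_i-\delta'_j)=G(\delta_i-\delta_j)$. The Taylor series at an informative point is not constant, so the monotone function $G$ takes its value there only once. Hence $\delta'=\delta$ up to a shift.

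Choose $x_0\in\mathcal X$ such that $W\mapsto x_0W$ is injective on the union of the supports of $\mu$ and $\mu'$. This excludes only finitely many proper subspaces. Let $c$ be the image of $\mu-\mu'$ under this map. Expanding (2) along $x=tx_0$ as $t\downarrow0$ gives (3). By Proposition 1, $c=0$, and so $\mu=\mu'$. $\square$

*Proof of Corollary 1.* The functions (2) are analytic in $x$, so agreement on an open set extends to $\mathbb R^K$. Every point is informative by Lemma 6 below. The proof of Theorem 1 uses only (2), and so it applies. $\square$

*Proof of Corollary 2.* Models with at most $S$ types, modulo shifts of $\delta$, are described by $p=M+S(KL+1)-2$ real parameters. The right sides of (2) are analytic on $\mathbb R^p\times\mathbb R^K$. Let $\Theta\subset\mathbb R^p$ be the open set of parameters for which they differ from the true ones at some $x$. By the proof of Corollary 1, $\Theta$ contains every model other than the true one.

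Consider the analytic set of $(\theta,x_1,\dots,x_N)\in\Theta\times\mathbb R^{NK}$ for which these functions agree with the true ones at every $x_n$. Its fibers over $\Theta$ have dimension at most $N(K-1)$. So its dimension is at most $p+N(K-1)<NK$, and its projection to $\mathbb R^{NK}$ is null. $\square$

## A.3 On Unknown Noise

Let $\psi=|\varphi|^2$ be the characteristic function of $G$. It decays exponentially, so $G$ is analytic and strictly increasing.

Let $\mathcal M$ be the field of quotients of trigonometric polynomials with real frequencies. For $\beta>0$ put $T_\beta f(\xi)=f(\beta\xi)$. The finite sums $\sum m_\beta T_\beta$ with $m_\beta\in\mathcal M$ form a ring $\mathcal R$, with the rule $T_\beta m=m(\beta\,\cdot)T_\beta$. It acts on measurable functions modulo null sets.

Any finitely many elements of $\mathcal R$ lie in an iterated skew Laurent polynomial ring over $\mathcal M$. Such a ring is a Noetherian domain, and hence an Ore domain [9]. So any two nonzero elements of $\mathcal R$ have a nonzero common left multiple, and $\mathcal R$ has a division ring of fractions.

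The next lemma is a statement of the same kind as the linear independence results for wavelet systems in [6, 7].

**Lemma 5.** *No nonzero element of $\mathcal R$ annihilates $\psi$.*

*Proof.* Suppose otherwise. After clearing denominators and rescaling $\xi$, we have

$$m(\xi)\psi(\xi)=\sum_{i=1}^pm_i(\xi)\psi(\beta_i\xi),\qquad 1<\beta_1<\dots<\beta_p,$$

with trigonometric polynomials $m\ne0$ and $m_i$. Clearly $p\ge1$.

Multiplying by a constant and an exponential, we may assume that $|m|\le1$ on the closed upper half-plane and that $m$ tends uniformly to a nonzero constant as $\operatorname{Im}\xi\to\infty$. The Poisson inequality for $\log|m|$ then bounds the integrals of $-\log|m|$ over all real unit intervals by one constant. Hence $\int_0^1-\log|m(\lambda\xi)|\,d\xi\le C$ for all $\lambda\ge1$.

Let $\Lambda_n$ be the set of products of at most $n$ of the $\beta_i$, so that $|\Lambda_n|\le(n+1)^p$. Iterating the bound $\psi(\xi)\le C|m(\xi)|^{-1}\max_i\psi(\beta_i\xi)$ gives, for almost every $\xi>0$,

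$$\log\psi(\xi)\le C(n+1)-\sum_{\lambda\in\Lambda_n}\log|m(\lambda\xi)|-c\beta_1^n\xi .$$

Integrate over an interval $(0,a)\subset(0,1)$ on which $\psi\ge1/2$. The right side tends to $-\infty$ as $n\to\infty$, a contradiction. $\square$

*Proof of Theorem 2.* If $G'$ is analytic, agreement of (2) on an open set extends to $\mathbb R^K$. So assume agreement on $\mathbb R^K$. We exclude the null set of Lemma 1, and the $\delta$ for which two different pairs of alternatives have rationally dependent differences.

**Step 1: two equations.** Choose $x_0$ with $x_0W^s\ne0$ for some $s$. Since the $\ell_k$ span $\mathbb R^L$, the numbers $x_0W^sz_m$ are not all equal. As $M\ge3$, they differ on at least two pairs of alternatives, not necessarily disjoint. Index these pairs by $k=1,2$. In this proof, $d_k>0$ denotes their differences of intrinsic utility, and $b_{ks}$ their slopes along $x=tx_0$. Then

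$$\sum_s\gamma_sG(d_k+b_{ks}t)=\sum_s\gamma'_sG'(d'_k+b'_{ks}t),\qquad t\in\mathbb R .$$

Setting $t=0$ shows that $d'_k>0$. Add the equations at $t$ and $-t$, and use

$$G(d+bt)+G(d-bt)-1=G(|b|t+d)-G(|b|t-d).$$

For $b\ne0$ this function is integrable and vanishes at infinity. Its Fourier transform is $2\xi^{-1}\sin(d\xi/|b|)\,\psi(\xi/|b|)$. The terms with $b=0$ are constant, and they cancel, as we see by letting $t\to\infty$. Define

$$\sigma_k(\xi)=\sin(d_k\xi),\qquad P_k=\sum_{s:\,b_{ks}\ne0}\gamma_sT_{1/|b_{ks}|},$$

and define $\sigma_k',P_k',\psi'$ likewise for the second model. We obtain

$$P_k\sigma_k\psi=P'_k\sigma'_k\psi',\qquad k=1,2. \tag{8}$$

Here $P_k\ne0$, and so $P'_k\neq0$ by Lemma 5.

**Step 2: eliminating the noise.** Choose nonzero $U,V\in\mathcal R$ with $UP_1'\sigma_1'=VP_2'\sigma_2'$. By (8) and Lemma 5, also $UP_1\sigma_1=VP_2\sigma_2$. Put $R=\sigma_2/\sigma_1$ and $R'=\sigma_2'/\sigma_1'$. In the division ring, $P_2RP_1^{-1}$ and $P_2'R'(P_1')^{-1}$ both equal $V^{-1}U$. Since $P_1$ and $P_1'$ commute,

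$$P_2\,R\,P_1'=P_2'\,R'\,P_1. \tag{9}$$

**Step 3: the scale.** Comparing the terms of (9) with the smallest dilation gives $R'(\xi)=CR(\lambda\xi)$ for some $C,\lambda>0$. Since $d_2/d_1$ is irrational, the poles of $R$ are the nonzero multiples of $\pi/d_1$, and its zeros are the nonzero multiples of $\pi/d_2$. So $R'$ is not periodic, and $d_2'/d_1'$ is irrational too. Comparing zeros and poles gives $d_k'=\lambda d_k$.

Divide the utilities of the second model by $\lambda$. Then (8) and (9) hold for the rescaled model, with $\sigma_k'=\sigma_k$ and $R'=R$.

**Step 4: the noise.** Write $P_2=\sum p_\beta T_\beta$ and $P_2'=\sum p'_\beta T_\beta$. Then (9) reads

$$\sum_\beta R(\beta\,\cdot)\,T_\beta\,(p_\beta P_1'-p'_\beta P_1)=0 .$$

The functions $R(\beta\,\cdot)$ are linearly independent over $\mathbb C$, because the first positive pole for the largest $\beta$ is not shared. So $p_\beta P_1'=p_\beta'P_1$ for every $\beta$, and $P_1'=\kappa P_1$ for a constant $\kappa$.

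By (8), $P_1f=0$ for $f=\sigma_1(\psi-\kappa\psi')$. This function is bounded, continuous and $O(|\xi|)$. Its Mellin transform $\int_0^\infty f(\xi)\xi^{-\zeta-1}d\xi$ therefore exists for $0<\operatorname{Re}\zeta<1$. The operator $P_1$ multiplies the transform by a nonzero entire function, so $f=0$. By continuity $\psi=\kappa\psi'$, and $\xi=0$ gives $\kappa=1$.

Thus $G'=G$. The proof of Corollary 1 involves the noise only through $G$. It gives $\mu'=\mu$ and $\delta'=\delta$ up to a shift. $\square$

## A.4 On Non-identifiability

*Proof of Theorem 3.* Let $f$ be the density. For mean utilities $v\in\mathbb R^M$, the ranking $\pi$ has probability

$$p_\pi(v)=\int_{u_{\pi(1)}>\dots>u_{\pi(M)}}\prod_mf(u_m-v_m)\,du .$$

Consider the hyperplanes $v_i+\kappa=v_j+\kappa'$, where $i\ne j$ and $\kappa,\kappa'$ are knots. On each cell of this arrangement, the points $v_m+\kappa$ have a fixed order. Split the integral at these points and integrate one variable at a time. This shows that $p_\pi$ is, on the cell, a finite sum of polynomials times exponentials of real linear forms. By continuity, the formula holds on the closed cell.

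Use matrices $W$ with first row $w$ and all other rows zero. Then $v=\delta+twZ$, where $t=x(1)$ lies in some interval $[-T,T]$. Choose a small open ball $O\subset\mathbb R^L$ near the origin that avoids the hyperplanes $w(z_i-z_j)=0$ with $z_i\ne z_j$. For $w\in O$, the vector $v$ stays in one closed cell when $0\le t\le T$, and in one closed cell when $-T\le t\le0$.

On both ranges, each $p_\pi(\delta+twZ)$ is therefore a finite sum of terms $P(t,w)e^{tw\lambda}$. The vectors $\lambda$ lie in a finite nonempty set $\Lambda\subset\mathbb R^L$, and the polynomials $P$ have degree less than some $n$.

Since $L\ge2$, each $\lambda$ has a nonzero row vector $h_\lambda$ with $h_\lambda\lambda=0$. Let $\Delta_h$ be the difference operator with step $h$ in $w$. The operator $\prod_{\lambda\in\Lambda}\Delta_{h_\lambda}^n$ annihilates every term. Take the steps small and evaluate at the center of $O$. This gives a finitely supported function $c$ on $O$ with

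$$\sum_wc(w)\,p_\pi(\delta+twZ)=0\qquad\text{for all }\pi\text{ and all }|t|\le T.$$

We have $c\ne0$, because the group ring of $\mathbb R^L$ has no zero divisors. Also $\sum_w c(w)=0$. The normalized positive and negative parts of $c$ are the required type distributions. $\square$

## A.5 Examples of Informative Points

### A.5.1 Analytic Distributions

**Lemma 6.** *If a cdf $G$ is analytic on $\mathbb R$, every point is informative.*

*Proof.* Otherwise, by the identity theorem, $G=\sum_jr_je^{q_j}$ on $\mathbb R$ away from the poles. We may take the $r_j$ nonzero and the $q_j$ distinct, with $q_j(0)=0$. Group the terms by the real part $\rho$ of $q_j$, and write $G=\sum_\rho e^\rho f_\rho$. Each $f_\rho$ is a sum of terms $r_je^{i\theta_j}$ with distinct real polynomials $\theta_j$.

For a nonconstant real polynomial $\theta$, the averages of $e^{i\theta}$ over $[T,2T]$ and $[-2T,-T]$ tend to $0$. Let $n_\rho$ be the largest degree of an $r_j$ in $f_\rho$. Then the averages of $|f_\rho(y)/y^{n_\rho}|^2$ have a positive limit at both ends of the line.

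If some $\rho$ tended to $+\infty$ at one end, the eventually largest $\rho$ would make $G$ unbounded. So every nonzero $\rho$ tends to $-\infty$ at both ends, and $G-f_0\to0$ at both ends. Boundedness also gives $n_0\le0$ if $f_0$ is present. The averages of $G$ at the two ends thus have the same limit: it is $r_j(\infty)$ if some $q_j=0$, and $0$ otherwise. But the two limits of a cdf are $0$ and $1$. $\square$

### A.5.2 Gamma Distributions

*Proof of Corollary 3.* For integer $\alpha$ the density is piecewise exponential, and Theorem 3 applies.

Let $\alpha$ be a non-integer, take unit scale, and put $\nu=\alpha-\tfrac12$. For $y>0$, the density of $G$ is a constant multiple of $y^\nu K_\nu(y)$, where $K_\nu$ is the modified Bessel function. If $\nu$ is an integer, this function has a logarithmic branch point at $0$. Otherwise it equals $A(y)+y^{2\nu}B(y)$ with $A,B$ entire and $B\neq0$, and $2\nu$ is not an integer because $\alpha$ is not.

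In both cases the density has no meromorphic extension to $\mathbb C$, whereas every function in $\mathcal E$ is meromorphic. So every $d>0$ is informative, and by symmetry so is every $d<0$. Theorem 1 applies. $\square$
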